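\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bw}{\bar w}
\newcommand{\bx}{\bar x}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Semidefinite programming on population clustering:\\ the price of imbalance}
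\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the semidefinite program of Zhou (2023) for splitting $n$ individuals, described by $p$ features of average quality $\gamma$, into two populations. If the smaller population has share $w$, the known guarantee requires $np\gtrsim w^{-4}\gamma^{-2}$, and its error exponent carries a factor $w^4$. We determine how far these powers of $w$ can be lowered.

Consider spherical Gaussian noise, let $n$ and $p/n$ tend to infinity, and then let $w\to0$. The solution matrix has a sharp consistency threshold at $np=w^{-4}\gamma^{-2}$, with constant one. The partition given by the signs of its leading eigenvector has a different threshold, $np\asymp w^{-10/3}\gamma^{-2}$. Precisely, if $w^2np\gamma^2\to\infty$ and $w^{10/3}np\gamma^2\to\kappa$, then its misclassification rate tends to $\Phi(-t)$, where $16t^6=\kappa^3(1+t^2)$. In this example the rounded relaxation needs less data than the integer program it relaxes, and more than the spectral method, in both cases by a power of $1/w$.

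For finite samples with anisotropic sub-gaussian noise, under conditions of the known type, we improve the exponent of the expected error to $\min(w^2p\gamma,\,w^3np\gamma^2,\,n)$. Gaussian examples show that both powers of $w$ in this exponent are optimal.
\end{abstract}

\section{Introduction}

Suppose that $n$ individuals from two populations are typed at $p$ markers, and that we wish to sort them by origin. The data form a matrix $X\in\R^{n\times p}$ with independent rows. Rows in $\C_1$ have mean $\mu^{(1)}$ and rows in $\C_2$ have mean $\mu^{(2)}$. The separation $\Delta$ and the average feature quality $\gamma$ are defined by
\[
\Delta^2=p\gamma=|\mu^{(1)}-\mu^{(2)}|^2 .
\]
The target is the membership vector $\bx$, equal to $1$ on $\C_1$ and to $-1$ on $\C_2$. For populations of comparable sizes, partial recovery is possible once $p\gtrsim1/\gamma$ and $np\gtrsim1/\gamma^2$ \cite{GV19,Zhou23}. We are interested in what happens when one population is rare. Throughout,
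\[
n_i=|\C_i|,\qquad w=n_2/n\le1/2,\qquad \bw=1-w .
\]

\noindent{\bf Estimators.}
Let $E_n=\one\one^T$ and $P=I_n-E_n/n$, and let $Y=PX$ be the globally centered data. Zhou \cite{Zhou23} maximizes $\ip{YY^T-\lambda E_n,Z}$ over correlation matrices $Z$, where $\lambda$ is the average off-diagonal entry of $YY^T$. Since $Y^T\one=0$, we have $\lambda=-\bar\tau/n$ with $\bar\tau=\tr(YY^T)/(n-1)$. Adding a multiple of $I_n$ does not change the solutions, so the program is
\begin{equation}\label{eq:sdp}
\text{maximize }\ip{M,Z}\quad\text{subject to}\quad Z\succeq0,\ \diag(Z)=I_n,
\qquad\text{where } M=YY^T-\bar\tau P .
\end{equation}
Given a solution $\hat Z$, the sample is split by the signs of a leading eigenvector $\hat x$ of $\hat Z$. We use two losses. The first is
\[
\delta(Z)=n^{-2}\sum_{i,j}|Z_{ij}-\bx_i\bx_j| .
\]
The second, $\err(x)$, is the fraction of individuals misclassified by the signs of $x$, for the better of the two global signs.

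\noindent{\bf Signal-to-noise ratios and the role of $w$.}
For unit noise level, put $s^2=\Delta^2\wedge np\gamma^2$. Theorem 2.7 of \cite{Zhou23}, whose proof is given in \cite{Zhou24}, concerns populations with close total variances. It states that with high probability
\begin{equation}\label{eq:known}
\delta(\hat Z)\le\exp(-cw^4s^2),\qquad\text{provided that}\qquad \Delta^2\ge C/w^4\quad\text{and}\quad np\ge C/(w^4\gamma^2).
\end{equation}
Corollary 2.8 there transfers the bound to $\hat x$. The fourth power comes from the curvature of the reference objective, which is only of order $w^2$ \cite[Lemma 3.7]{Zhou23}. For a population with share one percent, $w^{-4}=10^8$. We ask how much of this factor belongs to the estimator and how much to its analysis.

\subsection{Contributions}

The answer is different for each occurrence of $w^4$. Items (a)--(c) concern the Gaussian example of Definition~\ref{def:example}, in which $n$ and $p/n$ tend to infinity before $w\to0$.

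(a) For the matrix $\hat Z$, the condition on $np$ in \eqref{eq:known} is sharp, and the critical constant is $1$. We find the limiting loss below the threshold (Theorem~\ref{thm:matrix}).

(b) For the signs of $\hat x$, the power $4$ can be lowered to $10/3$ and no further. Assuming $ws\to\infty$, we find the limiting misclassification rate across the whole transition (Theorem~\ref{thm:round}). This is our main result.

(c) The integer program behind \eqref{eq:sdp} has critical power $4$, and the signs of the leading eigenvector of $YY^T$ have critical power $3$. With a different, data-driven choice of $\lambda$, the power $2$ suffices for the relaxation (Proposition~\ref{prop:compare}).

(d) For finite samples and anisotropic sub-gaussian noise, the condition on $\Delta^2$ improves to $\Delta^2\ge C/w^2$. The exponent of the expected loss improves to $w^2\Delta^2\wedge w^3np\gamma^2$, capped at $n$. Gaussian examples show that these three powers are optimal (Theorem~\ref{thm:exp}).

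\subsection{Notation and organization}

We write $|x|$ for the Euclidean norm, and $\norm{A}$ and $\norm{A}_F$ for the operator and Frobenius norms. The standard normal distribution function is $\Phi$. The letters $c,C$ denote positive absolute constants which may change from line to line. Put
\[
u=P\bx/2,\qquad \mu=(\mu^{(1)}-\mu^{(2)})/\Delta,\qquad \Z=X-\E X,\qquad \xi=P\Z\mu .
\]
The vector $u$ equals $w$ on $\C_1$ and $-\bw$ on $\C_2$, so $|u|^2=w\bw n$ and $\norm{u}_1=2w\bw n$. From $Y=\Delta u\mu^T+P\Z$ we get
\begin{equation}\label{eq:M}
M=\Delta^2uu^T+\Delta(u\xi^T+\xi u^T)+P(\Z\Z^T-\bar\tau I_n)P .
\end{equation}
The first term is the reference matrix $R$ of \cite{Zhou23}. A GOE matrix of size $n$ is symmetric, with independent centered Gaussian entries of variance $1/n$ above the diagonal and $2/n$ on it.

Section~\ref{sec:theory} states the results. Section~\ref{sec:global} proves Theorems~\ref{thm:matrix} and~\ref{thm:round}, and Section~\ref{sec:exp} proves Theorem~\ref{thm:exp}. The remaining proofs are in the appendices.

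\section{Theory}\label{sec:theory}

The first model is that of \cite[Lemma 2.4]{Zhou23}. The second is a special case, which satisfies assumptions (A1) and (A2) of that paper.

\begin{definition}[Two-group sub-gaussian model]\label{def:model}
For $j\in\C_i$, the $j$th row of $\Z$ is $H_iW_j$, where $H_1,H_2$ are deterministic matrices with $p$ rows. All entries of $W_1,\dots,W_n$ are independent, with mean zero, variance one and $\psi_2$-norm at most $C_0$. We put $\Sigma_i=H_iH_i^T$ and $K=C_0\max_i\norm{H_i}$.
\end{definition}

\begin{definition}[Gaussian example]\label{def:example}
Fix a rational $w\in(0,1/10]$ and $s>0$. In the example $(w,s)$, the rows of $\Z$ are independent $N(0,I_p)$ vectors, $n_2=wn$, $np\gamma^2=s^2$, and $n\to\infty$ with $p/n\to\infty$. The terms ``w.h.p.'' (with probability tending to one) and $o_P(1)$ refer to this limit.
\end{definition}

In the example $\Delta^2=s\sqrt{p/n}\to\infty$, so $s^2$ is eventually the signal-to-noise ratio in \eqref{eq:known}.

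\subsection{Main results}

Let $\mathfrak m(\theta)=\theta/(2-\theta)$ for $0\le\theta\le1$, and $\mathfrak m(\theta)=1$ for $\theta\ge1$.

\begin{theorem}[The solution matrix]\label{thm:matrix}
In the example $(w,s)$, w.h.p.,
\[
\big|\delta(\hat Z)-\big(1-\mathfrak m(w^2s)^2\big)\big|\le C\sqrt w .
\]
\end{theorem}

Thus if $w\to0$ and $w^4np\gamma^2\to\theta^2$, the loss tends to $4(1-\theta)/(2-\theta)^2>0$ for $\theta<1$, and to $0$ for $\theta\ge1$.

\begin{theorem}[The rounded solution]\label{thm:round}
Let $(w_j,s_j)$ be parameters of the Gaussian example with
\[
w_j\to0,\qquad w_js_j\to\infty,\qquad w_j^{10/3}s_j^2\to\kappa\in[0,\infty].
\]
Let $t\ge0$ be the unique solution of
\begin{equation}\label{eq:t}
\frac{16t^6}{1+t^2}=\kappa^3,
\end{equation}
with $t=\infty$ if $\kappa=\infty$. For every $\ve>0$ and every sufficiently large $j$, in the example $(w_j,s_j)$, w.h.p.,
\[
|\err(\hat x)-\Phi(-t)|\le\ve .
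\]
If $\kappa>0$, then in addition at most $\ve n_2$ members of $\C_2$ are misclassified.
\end{theorem}

\noindent{\bf Discussion.}
For $\kappa=0$ the error rate is that of a coin toss. For $\kappa=2$ it is $\Phi(-1)\approx0.16$. For $\kappa=\infty$ a vanishing fraction of each population is misclassified. In particular, when $w^{-10/3}\ll s^2\ll w^{-4}$, the loss $\delta(\hat Z)$ tends to $1$ and yet rounding succeeds. No argument that goes through closeness of $\hat Z$ to $\bx\bx^T$ can reach this range.

The proof explains the exponent. Write $\hat Z$ as the Gram matrix of unit vectors. The minority vectors cluster around one direction $-e$. Along $e$, the majority vectors have mean $m\approx w^2s/2$ and Gaussian fluctuations of some variance $q$. The program selects $q$ by minimizing
\begin{equation}\label{eq:ell}
\ell(q)=\frac{w^2}{4q}+m^2q+\frac{q^2}{2}.
\end{equation}
The first term rewards fitting the noise between the two populations. The other two are the cost of keeping the vectors on the unit sphere. For $m\lesssim w^{1/3}$ the minimizer is of order $w^{2/3}$. Hence the signs become informative at $m\asymp w^{1/3}$, that is, at $s^2\asymp w^{-10/3}$.

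\begin{proposition}[Three related estimators]\label{prop:compare}
The following hold in the example $(w,s)$.
\begin{enumerate}
\item[(a)] Let $x$ maximize $x^TMx$ over $\{-1,1\}^n$. If $w\le c$ and $w^4s^2\le c$, then $\err(x)\ge0.07$ w.h.p. If $w^4s^2\ge C$, then $\E\err(x)\le Ce^{-c/w}$ for large $n$.
\item[(b)] If $w\bw s>1$, the signs of the leading eigenvector of $YY^T$, oriented along $u$, misclassify a fraction
\[
\Phi\Big(-\sqrt{(w^2\bw^2s^2-1)\,w/\bw}\Big)+o_P(1)
\]
of $\C_1$, and asymptotically a smaller fraction of $\C_2$.
\item[(c)] Let $\tilde Z$ solve \eqref{eq:sdp} with $M$ replaced by $M-\frac12\lambda_{\max}(M)P$. Equivalently, replace $\lambda$ by $\lambda-\lambda_{\max}(M)/(2n)$. If $ws\ge15$, then $\delta(\tilde Z)\le110/s$ w.h.p.
\end{enumerate}
\end{proposition}

The bound in (c) is $o(w)$ when $ws\to\infty$. As $w\to0$ we obtain the following scales.
\begin{center}
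\begin{tabular}{ll}
\hline
Estimator & Critical order of $np\gamma^2$\\ \hline
integer program & $w^{-4}$\\
matrix $\hat Z$ & $w^{-4}$, with constant $1$\\
signs of $\hat x$ & $w^{-10/3}$\\
signs of the leading eigenvector of $YY^T$ & $w^{-3}$\\
matrix $\tilde Z$ & at most $w^{-2}$\\ \hline
\end{tabular}
\end{center}
The simulations in \cite{Zhou23}, at $w=0.5$ and $w=0.3$, favor the relaxation over the spectral method. For small $w$ the order is reversed. When $w^{-3}\ll s^2\ll w^{-10/3}$, the spectral signs are almost all correct, while $\hat x$ misclassifies half of the sample.

Our last result is non-asymptotic. Put
\[
\EE=\frac{w^2\Delta^2}{K^2}\wedge\frac{w^3np\gamma^2}{K^4}.
\]

\begin{theorem}[The error exponent]\label{thm:exp}
There is an absolute constant $C_1$ such that the following hold.
\begin{enumerate}
\item[(a)] In the model of Definition~\ref{def:model}, suppose that
\begin{equation}\label{eq:hyp}
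wn\ge C_1,\qquad \Delta^2\ge\frac{C_1K^2}{w^2},\qquad np\ge\frac{C_1K^4}{w^4\gamma^2},\qquad |\tr\Sigma_1-\tr\Sigma_2|\le\frac{w^2np\gamma}{C_1}.
\end{equation}
Then $\E\delta(Z)\le C\exp(-c(\EE\wedge n))$ for every random feasible $Z$ with $\ip{M,Z}\ge\ip{M,\bx\bx^T}$, in particular for $\hat Z$.
\item[(b)] Suppose in addition that the noise is $N(0,I_p)$, that $\Delta^2\ge C_1/w^3$, and that $\EE\le n/C_1$. Then $\E\delta(\hat Z)\ge c\exp(-C\EE)$.
\item[(c)] Let $p=1$ with $N(0,1)$ noise, fix $w$ and $\Delta$, and let $n\to\infty$. Then $\delta(\hat Z)\to4\pi_0(1-\pi_0)$ in probability, where $\pi_0=\bw\Phi(-w\Delta)+w\Phi(-\bw\Delta)$.
\end{enumerate}
\end{theorem}

In (c), all conditions in \eqref{eq:hyp} except possibly the second hold for large $n$. The limit is small only if $w\Delta$ is large, so the power $w^{-2}$ in the second condition is optimal. The power in the third condition is optimal by Theorem~\ref{thm:matrix}.

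\subsection{Related work}

The global analysis in \cite{Zhou23} follows Gu\'edon and Vershynin \cite{GV16}. Its sequel \cite{Zhou24} treats $w$ as a constant. We know of no earlier lower bound on how \eqref{eq:sdp} depends on $w$.

Other estimators are better understood. Ndaoud \cite{Nda22} found the minimax exponent for symmetric two-component Gaussian mixtures. For the Peng--Wei relaxation of $k$-means, which has order $n^2$ constraints, Giraud and Verzelen \cite{GV19} proved exponential error bounds. Chen and Yang \cite{CY26} recently obtained its sharp exponent for unequal cluster sizes, with a matching minimax bound when the sizes are comparable. In our example these two results apply once $w^2s^2$ is large. Our lower bounds therefore concern the estimator \eqref{eq:sdp} and are not information-theoretic. The use of a penalty on $\ip{E_n,Z}$ to handle unequal sizes, as in Proposition~\ref{prop:compare}(c), is familiar from block models \cite{HWX16}.

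For a GOE matrix with a spike of constant modulus, Montanari and Sen \cite{MS16} proved that the value of the relaxation has its transition at the spectral threshold. They anticipated that other spike profiles would behave differently. The case of constant row norms in our Lemma~\ref{lem:rows} is their result that the relaxation has value $(2+o(1))n$ on pure noise. Javanmard, Montanari and Ricci-Tersenghi \cite{JMR16} used the non-rigorous cavity method to predict the estimation error for such a spike. The picture of a solution as one distinguished coordinate plus many isotropic ones comes from their work. We prove the version of it that we need.

The proof of Theorem~\ref{thm:exp}(a) is a local analysis in the manner of Fei and Chen \cite{FC20}. Part (b) uses the row-wise optimality condition, which Gao and Zhang \cite{GZ22} used for upper bounds.

\section{The comparison objective and the global analysis}\label{sec:global}

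In this section we work in the example $(w,s)$. We bound the objective from above by an explicit function $\Psi$, and from below by a construction. In the critical window of Theorem~\ref{thm:round} the two bounds agree up to $o(w^{4/3})$, and this determines the leading eigenvector.

Write a feasible matrix as $Z=VV^T$, where $V$ has unit rows $v_i$. Let $\Av_1$ and $\Av_2$ denote averages over $i\in\C_1$ and $i\in\C_2$. Set
\[
a=\Av_1v_i,\qquad b=\Av_2v_i,\qquad d=a-b,\qquad \alpha=|a|,\qquad \beta=\sqrt{1-|b|^2}.
\]
Let $e=d/|d|$, or any unit vector if $d=0$. Since $|Z_{ij}|\le1$,
\begin{equation}\label{eq:delta}
\delta(Z)=1-\Big|\frac1n\sum_i\bx_iv_i\Big|^2=1-|\bw a-wb|^2 .
\end{equation}
Let $k=\lceil\sqrt{2n}\,\rceil$, and let $\mathcal V_n$ be the set of $n\times k$ matrices with unit rows. For a GOE matrix $G$ define
\[
F(V)=\frac{\ip{PGP,VV^T}}{\bw^{3/2}n}+(\vt-w)|d|^2,\qquad\text{where}\quad \vt=w^2\bw^{1/2}s+w .
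\]

\begin{lemma}[Reduction]\label{lem:reduce}
The data can be coupled with a GOE matrix $G$ so that
\[
\big\lVert M/\sqrt{np}-PGP-(s/n)uu^T\big\rVert=o_P(1).
\]
Moreover, for large $n$, almost surely $\hat Z$ is unique and equals $\hat V\hat V^T$ for some $\hat V\in\mathcal V_n$.
\end{lemma}

Since $V^Tu=w\bw n\,d$, it follows that $F(\hat V)\ge\max_VF(V)-o_P(1)$. The maximum here is over matrices with unit rows and any number of columns.

\begin{definition}[Frames]\label{def:frame}
Let $g\sim N(0,I_k)$. A frame is a family $(g_i)_{i\in\C_1}$ in $\R^k$ such that
\begin{enumerate}
\item[(i)] $\Av_1g_i=0$ and $\Av_1g_ig_i^T=I_k$;
\item[(ii)] $\Av_1|x+Tg_i|\le\E|x+Tg|+w^2$ for all $x\in\R^k$ and $T\in\R^{k\times k}$ with $|x|\le1$ and $\norm{T}_F\le1$;
\item[(iii)] for every unit vector $z$, the empirical distribution function of the numbers $\ip{z,g_i}$ is uniformly within $w^2$ of $\Phi$.
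\end{enumerate}
\end{definition}

Given $V\in\mathcal V_n$ and a frame, we regress the majority vectors on the frame:
\[
T=\Av_1v_ig_i^T,\qquad S=TT^T,\qquad \sigma^2=e^TSe,\qquad \rho=\Av_1|v_i-a-Tg_i|^2 .
\]
By (i), the covariance matrix of the majority vectors is $S$ plus a positive semidefinite matrix of trace $\rho$. In particular $\alpha^2+\tr S+\rho=1$. The comparison objective is
\[
\Psi=2(1-\alpha^2)+\vt|d|^2+4w\beta-\rho-\big(\sqrt{\sigma^2+w|d|^2}-\sigma\big)^2 .
\]

\begin{proposition}[Upper bound]\label{prop:upper}
Frames exist for all large $n$. For any deterministic nonempty sets $\mathcal S_n\subset\mathcal V_n$,
\[
\sup_{V\in\mathcal S_n}F(V)\le\sup_{V\in\mathcal S_n}\ \sup_{\text{frames}}\Psi+o_P(1).
\]
\end{proposition}

Let $f(x)=2(1-x^2)+\vt(1+x)^2$ and $m=\mathfrak m(\vt)$. Then
\begin{equation}\label{eq:curv}
f(m)-f(x)\ge(x-m)^2\qquad\text{for }0\le x\le1 .
\end{equation}
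Indeed, the left side equals $(2-\vt)(x-m)^2$ for $\vt\le1$, and is nondecreasing in $\vt$ for $\vt\ge1$.

With this $m$, let $q_*$ minimize the function $\ell$ in \eqref{eq:ell} over $q>0$, and put $L=\ell(q_*)$. Then
\begin{equation}\label{eq:q}
4q_*^2(q_*+m^2)=w^2,\qquad L\asymp w^{4/3}+wm,\qquad \ell(q)\ge L+\tfrac12(q-q_*)^2 .
\end{equation}
The first relation is $\ell'(q_*)=0$. The second follows from the arithmetic-geometric mean inequality and the choice $q=w^{2/3}\wedge(w/m)$. The third holds because $\ell''\ge1$.

\begin{proposition}[Lower bound]\label{prop:lower}
There is a number $\eta_0=\eta_0(w,s)\in[0,4w]$ such that
\[
\max_VF(V)\ge f(m)-\eta_0-o_P(1).
\]
Along any sequence of parameters with $\vt\to0$, we have $\eta_0\le(1+o(1))L$.
\end{proposition}

The next lemma turns the unit length of the $v_i$ into a lower bound on $\rho$.

\begin{lemma}\label{lem:var}
Let $\nu=4a^TSa+2\norm{S}_F^2$. Then $\rho+2w^2\ge\nu/(4+C\sqrt\nu)$.
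\end{lemma}

These four statements are proved in Appendix~\ref{app:global}. The first three give the following description of the solution.

\begin{lemma}[Localization]\label{lem:local}
Let $\eta=\eta_0+w^2+8w^2/\vt$, so that $\eta\le13w$. W.h.p.\ there is a frame for which $\hat V$ satisfies
\begin{equation}\label{eq:star}
(\alpha-m)^2+\frac{\vt\beta^2}{2}+2\vt\big(\alpha+\ip{a,b}\big)+\rho+\big(\sqrt{\sigma^2+w|d|^2}-\sigma\big)^2\le\eta .
\end{equation}
All five terms on the left are nonnegative.
\end{lemma}

\begin{proof}
Let $\mathcal S_n$ consist of those $V\in\mathcal V_n$ with $\Psi<f(m)-\eta_0-w^2$ for every frame. This set is deterministic. By Lemma~\ref{lem:reduce} and Propositions~\ref{prop:upper} and~\ref{prop:lower}, $\hat V\notin\mathcal S_n$ w.h.p. So some frame gives $\Psi\ge f(m)-\eta_0-w^2$. Now use \eqref{eq:curv} together with
\[
|d|^2=(1+\alpha)^2-\beta^2-2\big(\alpha+\ip{a,b}\big),\qquad 4w\beta\le\vt\beta^2/2+8w^2/\vt .\qedhere
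\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}}

By \eqref{eq:star}, $|\alpha-m|\le\sqrt{13w}$. Hence \eqref{eq:delta} gives $\delta(\hat Z)=1-m^2+O(\sqrt w)$. The function $\mathfrak m$ is $2$-Lipschitz and constant on $[1,\infty)$, so $m=\mathfrak m(\vt)=\mathfrak m(w^2s)+O(w)$. \qed

\subsection{Proof of Theorem~\ref{thm:round}}

For each $j$, take any $n$, any $V\in\mathcal V_n$ and any frame that satisfy \eqref{eq:star} for $(w_j,s_j)$, and any leading eigenvector of $VV^T$. By Lemma~\ref{lem:local}, it suffices to show that along every such deterministic sequence the error rates have the stated limits. We drop the index $j$ and pass to subsequences freely. In this proof $o(\cdot)$ refers to $j\to\infty$.

Since $ws\to\infty$, we have $\vt=(1+o(1))w^2s$. Hence
\[
\vt/w\to\infty,\qquad \vt^2/w^{2/3}\to\kappa .
\]
As $\rho\le13w$, Lemma~\ref{lem:var} forces $\nu\to0$. The same lemma then gives
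\begin{equation}\label{eq:rho}
\rho+2w^2\ge(1-o(1))\big(a^TSa+\tfrac12\norm{S}_F^2\big),\qquad\text{and so}\qquad\norm{S}_F^2=O(\eta).
\end{equation}

\noindent{\bf The leading eigenvector.}
It is proportional to $Vz$, where $z$ is a leading unit eigenvector of $V^TV$. In operator norm,
\[
V^TV/n_1=aa^T+S+O(w).
\]
Let $\Lambda=\norm{aa^T+S}$. In each case below we shall have $\Lambda/w\to\infty$, and therefore $\ip{a,z}^2+z^TSz=(1+o(1))\Lambda$. Choosing the sign of $z$, we may assume that
\[
\ip{a,z}/\sqrt\Lambda\to A\ge0,\qquad |T^Tz|/\sqrt\Lambda\to B,\qquad A^2+B^2=1 .
\]
For $i\in\C_1$, the entry $\ip{v_i,z}$ equals $\ip{a,z}+\ip{T^Tz,g_i}$, up to a residual of mean square at most $\rho=o(\Lambda)$. By Definition~\ref{def:frame}(iii), the empirical law of these entries, divided by $\sqrt\Lambda$, tends to $N(A,B^2)$. This law has no atom at $0$. Since $w\to0$, the misclassification rate tends to $\Phi(-A/B)$.

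It remains to show that $A/B=t$, and that $\ip{b,z}\to-1$ when $\kappa>0$. The latter gives the claim on $\C_2$, because $\ip{b,z}=\Av_2\ip{v_i,z}$ and $\ip{v_i,z}\ge-1$.

\noindent{\bf The case $\kappa=\infty$.}
Here $m^3/w\to\infty$. We claim that $\eta=O(wm)$. If $\vt$ stays away from $0$, this follows from $\eta\le13w$. If $\vt\to0$, it follows from Proposition~\ref{prop:lower} and \eqref{eq:q}.

Thus $\eta=o(m^4)$. By \eqref{eq:star} and \eqref{eq:rho}, $\alpha=(1+o(1))m$ and $\norm{S}=o(m^2)$. Hence $\Lambda=(1+o(1))m^2$, $A=1$, $B=0$, and $|z-a/\alpha|\to0$. Finally,
\[
1+\ip{a/\alpha,b}\le\eta/(2\vt\alpha)=O(w/\vt)\to0 ,
\]
so $\ip{b,z}\to-1$.

\noindent{\bf A lower bound on $\sigma$ when $\kappa<\infty$.}
Put $q_0=w^{2/3}\wedge\vt$, so that $q_0/w\to\infty$. Now $m\le\vt=O(w^{1/3})$, and Proposition~\ref{prop:lower} gives $\eta=O(w^2/q_0)=o(w)$. By \eqref{eq:star}, $\alpha\to0$ and $\beta\to0$, so $|d|\to1$. The last term of \eqref{eq:star} is
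\begin{equation}\label{eq:last}
\frac{w^2|d|^4}{\big(\sqrt{\sigma^2+w|d|^2}+\sigma\big)^2}\ \ge\ \frac{w^2|d|^4}{4(\sigma^2+w|d|^2)} .
\end{equation}
Comparing this with $\eta$, we obtain $\Lambda\ge\sigma^2\ge c_\kappa q_0$ for large $j$, where $c_\kappa>0$ depends only on $\kappa$.

\noindent{\bf The case $\kappa=0$.}
We have $\alpha^2\le2\vt^2+2\eta=o(q_0)$. Hence $A=0$.

\noindent{\bf The case $0<\kappa<\infty$.}
Now
\[
m=(\tfrac12+o(1))\vt\asymp w^{1/3},\qquad q_*\asymp w^{2/3},\qquad \eta\le(1+o(1))L\asymp w^{4/3}.
\]
By \eqref{eq:star}, $\alpha=(1+o(1))m$ and $1+\ip{a/\alpha,b}\to0$. Therefore $|b+a/\alpha|\to0$ and $|e-a/\alpha|\to0$, so that $|a-me|=o(w^{1/3})$. Also $\norm{S}_F=O(w^{2/3})$ by \eqref{eq:rho}, and hence $\sigma^2\asymp w^{2/3}$. We have
\[
a^TSa=m^2\sigma^2+o(w^{4/3}),\qquad \norm{S}_F^2=\sigma^4+\norm{S-\sigma^2ee^T}_F^2 ,
\]
and the left side of \eqref{eq:last} is $(1+o(1))w^2/(4\sigma^2)$. Substituting these relations and \eqref{eq:rho} into \eqref{eq:star} gives
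\[
\ell(\sigma^2)+\tfrac12\norm{S-\sigma^2ee^T}_F^2\le L+o(w^{4/3}).
\]
By \eqref{eq:q}, it follows that $\norm{S-q_*ee^T}_F=o(w^{2/3})$. Thus
\[
aa^T+S=(m^2+q_*)ee^T+o(w^{2/3}).
\]
Consequently $|z-e|\to0$, $\ip{b,z}\to-1$, and $A/B$ is the limit of $t_*=m/\sqrt{q_*}$. The first relation in \eqref{eq:q} reads $w^2=4q_*^3(1+t_*^2)$. Therefore
\[
\frac{16t_*^6}{1+t_*^2}=\frac{64m^6}{w^2}\to\kappa^3 .
\]
The left side of \eqref{eq:t} is strictly increasing in $t$, so $A/B=t$. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{sec:exp}

\subsection{The upper bound}

Rescale so that $K=1$. Put $h=w\Delta^2\norm{u}_1$, so that $w^2n\Delta^2\le h\le2w^2n\Delta^2$. By \eqref{eq:hyp}, each of
\[
n,\qquad \sqrt{np},\qquad w\Delta^2,\qquad \Delta,\qquad |\tr\Sigma_1-\tr\Sigma_2|
\]
is at most $h/\sqrt{C_1}$. Write the last term of \eqref{eq:M} as $N=N_1+PDP$, where
\[
N_1=P(\Z\Z^T-\E\Z\Z^T)P,\qquad D=\E\Z\Z^T-\bar\tau I_n .
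\]
The matrix $D$ is diagonal.

For fixed $x,y$ in the unit ball, $x^T\Z\Z^Ty$ is a quadratic form in the entries of $W_1,\dots,W_n$. Its matrix has operator norm at most $\max_i\norm{H_i}^2$ and Frobenius norm at most $\sqrt p\max_i\norm{H_i}^2$. The Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver18} gives
\begin{equation}\label{eq:HW}
\PP(|x^TN_1y|>r)\le2\exp\big(-c\min(r^2/p,\,r)\big).
\end{equation}
By a net argument, as in \cite[Theorem 7.2]{Zhou23}, there is an event $\Omega$ of probability at least $1-Ce^{-cn}$ on which $\norm{N_1}\le C(\sqrt{np}+n)$ and $|\xi|\le C\sqrt n$. Since $\tr M=0$, taking traces in \eqref{eq:M} shows that on $\Omega$
\[
\norm{D}\le2w\Delta^2+C\Delta+\norm{N_1}+|\tr\Sigma_1-\tr\Sigma_2| .
\]
For large $C_1$ we therefore have, on $\Omega$,
\begin{equation}\label{eq:Nsmall}
\norm{N}\le h/50,\qquad \norm{PDP\bx}_\infty\le4\norm{D}\le h/25 .
\end{equation}

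Let $Z=VV^T$, and choose a unit vector $e$ with $V^Tu=|V^Tu|\,e$. Put
\[
\ve_i=1-\bx_i\ip{v_i,e}\in[0,2],\qquad J=\sum_i|u_i|\ve_i\ge w\sum_i\ve_i .
\]
Then $V^Tu=(\norm{u}_1-J)e$ with $J\le\norm{u}_1$, and $\norm{V-\bx e^T}_F^2=2\sum_i\ve_i$. Expanding each term, we get on $\Omega$
\begin{align*}
\ip{uu^T,Z-\bx\bx^T}&=(\norm{u}_1-J)^2-\norm{u}_1^2\le-\norm{u}_1J,\\
\ip{u\xi^T,Z-\bx\bx^T}&=-J\ip{\xi,\bx}-(\norm{u}_1-J)\sum_i\xi_i\bx_i\ve_i\le CnJ+\norm{u}_1\sum_i|\xi_i|\ve_i,\\
\ip{N,Z-\bx\bx^T}&\le2\sum_i|(N\bx)_i|\ve_i+2\norm{N}\sum_i\ve_i .
\end{align*}
As $w\Delta$ is large, $2C\Delta nJ\le\Delta^2\norm{u}_1J/2$. Put $\zeta_i=2\Delta\norm{u}_1|\xi_i|+2|(N_1\bx)_i|$. The inequality $\ip{M,Z-\bx\bx^T}\ge0$, together with \eqref{eq:M} and \eqref{eq:Nsmall}, yields
\[
\frac h2\sum_i\ve_i\le\sum_i\Big(\zeta_i+\frac h4\Big)\ve_i,\qquad\text{and hence}\qquad \frac h8\sum_i\ve_i\le2\sum_i\Big(\zeta_i-\frac h8\Big)_+ .
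\]
By \eqref{eq:delta}, $\delta(Z)\le\frac2n\sum_i\ve_i$. Therefore
\[
\E\delta(Z)\le Ce^{-cn}+\frac{32}{h}\max_i\E(\zeta_i-h/8)_+ .
\]
Each $\xi_i$ has bounded $\psi_2$-norm, and $\Delta\norm{u}_1=h/(w\Delta)$. Also $N_1\bx=2N_1u$ with $|u|^2\le wn$, and
\[
\frac{h^2}{pwn}\ge w^3np\gamma^2,\qquad \frac{h}{\sqrt{wn}}\ge w^2\Delta^2 .
\]
Using \eqref{eq:HW}, we get $\PP(\zeta_i>rh)\le4e^{-cr\EE}$ for $r\ge1/8$. Since $\EE\ge1$, integration gives $\E(\zeta_i-h/8)_+\le Che^{-c\EE}$. This proves (a).

\subsection{The lower bounds}

\noindent{\bf Part (b).}
Here $K$ is an absolute constant, so the estimates above hold without rescaling. Let $N'=M-\Delta^2uu^T$. Since $w^3\Delta^2$ is large, on $\Omega$ we have
\[
\norm{N'}\le h/50+C\Delta n\sqrt w\le h/8 .
\]
Let $\mathcal B=\{i\in\C_1:(N'\bx)_i\le-3h\}$. We first show that
\begin{equation}\label{eq:count}
\norm{N'}\le h/8\qquad\text{implies}\qquad\delta(\hat Z)\ge|\mathcal B|/(2n).
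\end{equation}
Write $\hat Z=VV^T$. This time choose $e$ with $V^T\bx=|V^T\bx|\,e$, and define $\ve_i$ as before. Then $\sum_i\ve_i\le n$, and \eqref{eq:delta} gives $\delta(\hat Z)\ge\frac1n\sum_i\ve_i$. Let $\ve'$ be the vector with entries $\bx_i\ve_i$.

By optimality, $v_i$ is a positive multiple of $f_i=\sum_{j\ne i}M_{ij}v_j$ whenever $f_i\ne0$. For $i\in\mathcal B$,
\[
\ip{f_i,e}=\sum_{j\ne i}M_{ij}\bx_j(1-\ve_j)\le h+(N'\bx)_i+|(N'\ve')_i|+|N'_{ii}|<-h+|(N'\ve')_i| .
\]
So either $\ve_i>1$ or $|(N'\ve')_i|>h$. The second alternative holds for at most $|\ve'|^2/64\le\sum_i\ve_i/32$ indices. Thus $|\mathcal B|\le2\sum_i\ve_i$, which proves \eqref{eq:count}.

Next let $\Pi$ be the projection onto $\{\one,u\}^\perp$, and let
\[
y=\Pi N'u=(\Pi\Z)(Y^Tu).
\]
The Gaussian vector $Y^Tu=\Delta|u|^2\mu+\Z^Tu$ is independent of $\Pi\Z$. Hence
\[
\E|y|^2=(n-2)(\Delta^2|u|^4+p|u|^2)\ge cnh^2/\EE,\qquad \E|y|^4\le9(\E|y|^2)^2 .
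\]
By the Paley--Zygmund inequality, and since $n$ is large, the event
\[
\mathcal A=\{\norm{N'}\le h/8,\ |y|^2\ge\E|y|^2/2\}
\]
has probability at least $c$.

Both $\mathcal A$ and the law of $N'$ are invariant under conjugation by orthogonal matrices that fix $\one$ and $u$. So, given $\mathcal A$, the direction $y/|y|$ is uniform on the unit sphere of $\{\one,u\}^\perp$.

On $\mathcal A$, for $i\in\C_1$, we have $(N'\bx)_i=2(N'u)_i\le2y_i+h/4$. Thus $i\in\mathcal B$ as soon as $y_i/|y|\le-C\sqrt{\EE/n}$. We have $\Pi_{ii}=1-1/n_1\ge1/2$ and $\EE\le n/C_1$. The standard lower bound on the measure of a spherical cap shows that this event has conditional probability at least $ce^{-C\EE}$. Taking expectations in \eqref{eq:count} proves (b).

\noindent{\bf Part (c).}
Now $Y$ is a vector, $\bar\tau=O_P(1)$, and $\norm{Y}_1/n$ has a positive limit. Compare $\hat Z=VV^T$ with $\sign(Y)\sign(Y)^T$. Since $0\le\ip{P,Z}\le n$ for feasible $Z$, we get $|V^TY|^2\ge\norm{Y}_1^2-\bar\tau n$. With $e=V^TY/|V^TY|$, this gives
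\[
\frac12\sum_i|Y_i|\,\big|v_i-\sign(Y_i)e\big|^2=\norm{Y}_1-|V^TY|=O_P(1).
\]
The empirical law of the $Y_i$ has an atomless limit, so $n^{-1}\sum_i|v_i-\sign(Y_i)e|^2=o_P(1)$. Taking $\mu=1$, the fraction of indices with $\sign(Y_i)\ne\bx_i$ tends to $\pi_0$. By \eqref{eq:delta}, $\delta(\hat Z)\to1-(1-2\pi_0)^2$. \qed

\section{Conclusion}

The factor $w^{-4}$ in the data size required by \cite{Zhou23} is a true property of the solution matrix. The partition extracted from that matrix needs only $w^{-10/3}$ in the Gaussian example, and there a different $\lambda$ brings the requirement down to $w^{-2}$. The other occurrences of $w^4$ in \eqref{eq:known} can be replaced by $w^2$ or $w^3$, and by no lower power.

Theorems~\ref{thm:matrix} and~\ref{thm:round} are proved for Gaussian noise, with $n\to\infty$ taken before $w\to0$. We have not treated Bernoulli markers or $w$ polynomially small in $n$ in these two theorems, nor the signs of $\hat x$ when $ws$ stays bounded.

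\appendix

\section{Proofs for results in Section~\ref{sec:global}}\label{app:global}

\subsection{Proof of Lemma~\ref{lem:reduce}}

We have $\Delta^2/\sqrt{np}=s/n$. The middle term of \eqref{eq:M} has norm $O_P(\Delta n)=o_P(\sqrt{np})$. Also $\bar\tau=p+O_P(\Delta^2+\sqrt{p/n})=p+o_P(\sqrt{np})$.

The matrix $(\Z\Z^T-pI_n)/\sqrt{np}$ is orthogonally invariant. Since $p/n\to\infty$, its spectral distribution tends to the semicircle law on $[-2,2]$ \cite{BY88}. Its norm is at most $2+o_P(1)$, because the singular values of $\Z$ lie within $\sqrt n+O_P(1)$ of $\sqrt p$ \cite[Section 7.3]{Ver18}. The GOE has the same three properties. So the ordered eigenvalues of the two matrices differ uniformly by $o_P(1)$. Giving them the same Haar eigenvectors yields the coupling.

For $p\ge n$, the matrix $M$ has a density on the space
\[
\mathcal L=\{A=A^T:\ A\one=0,\ \tr A=0\}.
\]
The optimal value of \eqref{eq:sdp} is a convex function on $\mathcal L$, so it is almost surely differentiable at $M$. The projection of any solution onto $\mathcal L$ is a subgradient. Hence the difference of two solutions is orthogonal to $\mathcal L$, and so has the form $y\one^T+\one y^T+rI_n$. Its diagonal vanishes, so it is a multiple of $E_n-I_n$.

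Suppose this multiple is nonzero. Then the difference is invertible, so the two solutions have no common null vector, and their average is positive definite. Adding to the average a small multiple of the off-diagonal part of $M$ preserves feasibility and increases the objective, a contradiction. Thus $\hat Z$ is unique, and so it is an extreme point of the feasible set. The rank $r$ of such a point satisfies $r(r+1)/2\le n$ \cite{Pat98}. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

We use two known inequalities.
\begin{itemize}
\item The Araki--Yamagami inequality \cite{AY81}: for real matrices $A,B$ of the same size,
\[
\norm{(AA^T)^{1/2}-(BB^T)^{1/2}}_F\le\sqrt2\,\norm{A-B}_F .
\]
\item The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT07}: if two bounded Gaussian processes have the same mean function, and all increments of the first have variance at most that of the second, then the expected supremum of the first is at most that of the second.
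\end{itemize}

\noindent{\bf Step 1: comparison.}
Let $Q=V^TPV/n$ and $A_V=PVQ^{1/2}$. Then $\tr Q\le1$ and $(A_VA_V^T)^{1/2}=PVV^TP/\sqrt n$. Therefore
\[
\Var\ip{PGP,VV^T-V'V'^T}=\frac2n\norm{P(VV^T-V'V'^T)P}_F^2\le4\norm{A_V-A_{V'}}_F^2 .
\]
Let $\Xi$ be an $n\times k$ standard Gaussian matrix with rows $\Xi_i$, and put
\[
F'(V)=\frac{2\ip{\Xi,A_V}}{\bw^{3/2}n}+(\vt-w)|d|^2 .
\]
Then $\E\sup_{\mathcal S_n}F\le\E\sup_{\mathcal S_n}F'$. Since $\Var F(V)=O(1/n)$ uniformly, Gaussian concentration shows that $\sup_{\mathcal S_n}F$ is within $o_P(1)$ of its mean. Since $|\ip{\Xi,A_V}|\le\sqrt n\norm{\Xi}$, the variables $\sup_{\mathcal S_n}F'$ are bounded in $L^2$.

It therefore suffices to build from $\Xi$ a family that is w.h.p.\ a frame, and for which $F'\le\Psi+o_P(1)$ uniformly on $\mathcal V_n$.

\noindent{\bf Step 2: the frame.}
Center and whiten the $\Xi_i$ within each population, and call the resulting vectors $g_i$. Then (i) holds, as does its analogue on $\C_2$. As $k=o(n)$, the two sample means are $o_P(1)$ in norm, and the two sample covariances are $I_k+o_P(1)$ in operator norm. Hence
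\begin{equation}\label{eq:white}
\sup_{\norm{T}_F\le1}\ \frac1n\sum_i|T(\Xi_i-g_i)|^2=o_P(1).
\end{equation}
Half-spaces in $\R^k$ have VC dimension $k+1=o(n)$. So their empirical and Gaussian measures differ uniformly by $o_P(1)$ for the sample $(\Xi_i)_{i\in\C_1}$. The standardization maps half-spaces to half-spaces and changes their Gaussian measure uniformly by $o_P(1)$. This gives (iii).

For (ii), let $\tilde\Xi_i=(1,\Xi_i)$. Then $|x+T\Xi_i|^2=\ip{J,\tilde\Xi_i\tilde\Xi_i^T}$ for a matrix $J\succeq0$ of trace at most $2$. The function $r\mapsto\sqrt{r+\ve^2}$ is within $\ve$ of $\sqrt r$ and is $(2\ve)^{-1}$-Lipschitz on $[0,\infty)$. By symmetrization and contraction, with independent random signs $\epsilon_i$,
\[
\E\sup_{x,T}\big(\Av_1|x+T\Xi_i|-\E|x+Tg|\big)\le\ve+\frac C\ve\,\E\big\lVert\Av_1\epsilon_i\tilde\Xi_i\tilde\Xi_i^T\big\rVert\le\ve+\frac C\ve\sqrt{\frac kn}.
\]
The last step is the usual net bound for sub-gaussian vectors. Since $\ve$ is arbitrary, this and \eqref{eq:white} give (ii) w.h.p.

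\noindent{\bf Step 3: completing the square.}
By \eqref{eq:white} with $T=Q^{1/2}$, uniformly in $V$,
\[
\frac1n\ip{\Xi,A_V}=\bw\Av_1\ip{Q^{1/2}g_i,v_i-a}+w\Av_2\ip{Q^{1/2}g_i,v_i-b}+o_P(1).
\]
The first average equals $\ip{Q^{1/2},T}$, where now $T=\Av_1v_ig_i^T$. The second is at most $\beta$, by Cauchy--Schwarz.

Let $\Gamma_1,\Gamma_2$ be the covariance matrices of the $v_i$ within the two populations. Then $\Gamma_1\succeq S$, $\tr\Gamma_1=1-\alpha^2$, $\tr\Gamma_2=\beta^2$, and
\[
Q':=Q/\bw=\Gamma_1+(w/\bw)\Gamma_2+w\,dd^T .
\]
Since $\norm{T}_F^2=1-\alpha^2-\rho$,
\[
2\ip{Q'^{1/2},T}=2(1-\alpha^2)-\rho+w|d|^2+\frac{w\beta^2}{\bw}-\norm{Q'^{1/2}-T}_F^2 .
\]
Testing against $e$ gives
\[
\norm{Q'^{1/2}-T}_F\ge|Q'^{1/2}e|-|T^Te|\ge\sqrt{\sigma^2+w|d|^2}-\sigma .
\]
Finally, $w\beta^2/\bw+2w\beta/\bw^{3/2}\le4w\beta$ for $w\le1/10$. Hence $F'\le\Psi+o_P(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:var}}

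Let $U=|a+Tg|^2$ with $g\sim N(0,I_k)$. Then $\E U\le1$ and $\Var U=\nu$. Since $|v_i|=1$, properties (i) and (ii) give
\[
\rho\ge\Av_1(|a+Tg_i|-1)^2\ge\E(\sqrt U-1)^2-2w^2\ge\Var\sqrt U-2w^2 .
\]
Let $U'$ be an independent copy of $U$. By Cauchy--Schwarz,
\[
4\nu^2=\big(\E(U-U')^2\big)^2\le2\Var\sqrt U\cdot\E\big[(U-U')^2(\sqrt U+\sqrt{U'})^2\big].
\]
We have $(\sqrt U+\sqrt{U'})^2\le4+2|U-\E U|+2|U'-\E U|$. The $L^3$ and $L^2$ norms of Gaussian polynomials of degree two are comparable, with an absolute constant. So the last expectation is at most $2\nu(4+C\sqrt\nu)$. Thus $\Var\sqrt U\ge\nu/(4+C\sqrt\nu)$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We first choose one column of $V$, and then complete the rows to unit length. The missing row norms depend on $G$, so the following lemma has to be uniform in them.

\begin{lemma}\label{lem:rows}
Let $G$ be a GOE matrix of size $N$, and let $\ve\in(0,1)$. With probability tending to one, for every $r\in[0,1]^N$ there is an $N\times N$ matrix $U$ with row norms $r_i$ such that
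\[
|U^T\one|\le\ve N,\qquad \frac1N\ip{G,UU^T}\ge2\Big(\frac1N\sum_ir_i^2\Big)^{1/2}\Big(\frac1N\sum_ir_i\Big)-\ve .
\]
\end{lemma}

\begin{proof}
We may assume $\norm{G}\le3$. Let $r_0=|r|/\sqrt N$. If $r_0\le\ve/5$, any $U$ with the given row norms will do. Otherwise put $D=\diag(r)/r_0$, and write $\tr_N=N^{-1}\tr$. Then $\norm{D}\le5/\ve$ and $\tr_ND^2=1$. Define
\[
U_{-1}=0,\qquad U_0=D,\qquad U_{j+1}=D\big(GU_j-(\tr_ND)U_{j-1}\big).
\]
We claim that for fixed $j,l\ge0$, uniformly over such $D$ and over diagonal $D'$ with $\norm{D'}\le1$,
\begin{equation}\label{eq:free}
\begin{split}
\tr_N(U_j^TD'U_l)&=1_{\{j=l\}}\tr_N(D'D^2)+o_P(1),\\
\tr_N(U_j^TGU_l)&=1_{\{|j-l|=1\}}\tr_ND+o_P(1).
\end{split}
\end{equation}

First let $D,D'$ be deterministic sequences. We use Voiculescu's asymptotic freeness theorem \cite[Section 5.4]{AGZ10}. It says that the normalized trace of a fixed polynomial in $G$ and bounded deterministic matrices changes by $o_P(1)$ when $G$ is replaced by a standard semicircular element $\mathsf s$ that is free from those matrices.

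We compute the free value in the standard Fock model \cite{Shl99}. Let $\mathcal D$ be the space of diagonal matrices, with inner product $\tr_N(AB)$. On $\bigoplus_{j\ge0}\mathcal D^{\otimes(j+1)}$, let $\mathcal D$ act on the first factor, and let
\[
\mathsf s(A_0\otimes\dots\otimes A_j)=I\otimes A_0\otimes\dots\otimes A_j+(\tr_NA_0)\,A_1\otimes\dots\otimes A_j ,
\]
where the second term is absent for $j=0$. The trace is the state given by the vector $I\in\mathcal D$. By induction, $U_j$ sends this vector to $D^{\otimes(j+1)}$. Taking inner products gives the values in \eqref{eq:free}.

For uniformity, note that on $\{\norm{G}\le3\}$ each trace in \eqref{eq:free} is an $O(N^{-1/2})$-Lipschitz function of $G$ in Frobenius norm. Extend it to all $G$ with the same constant. By the previous paragraph, applied to arbitrary sequences, the median of the extension is within $o(1)$ of the claimed value, uniformly in $D,D'$. By Gaussian concentration, a deviation of fixed size from the median has probability $e^{-\Omega(N^2)}$. Both sides of \eqref{eq:free} are $O(1)$-Lipschitz in $(D,D')$ in operator norm, and these pairs have nets of any fixed mesh and of size $e^{O(N)}$. A union bound proves the claim.

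Now fix an integer $J>4/\ve$, and let $\tilde U=r_0J^{-1/2}\sum_{j=0}^{J-1}U_j$, with rows $\tilde u_i$. By \eqref{eq:free},
\[
\tr_N(\tilde U^TG\tilde U)=2(1-1/J)\,r_0^2\tr_ND+o_P(1),\qquad \frac1N\sum_i\big||\tilde u_i|^2-r_i^2\big|=o_P(1).
\]
For the second relation, take $D'_{ii}=\sign(|\tilde u_i|^2-r_i^2)$. Adjusting the rows to have norms exactly $r_i$ thus changes $\tilde U$ by $o_P(\sqrt N)$ in Frobenius norm. Since $\norm{\tilde U}=O(1)$, the adjusted matrix has both required properties.
\end{proof}

We now prove the proposition. Let $h=(1+m)\sqrt w$. Take either $\sigma=0$ or, if $\vt\le1$, any fixed $\sigma\in(0,1]$.

\noindent{\bf The first column.}
Let $\mathcal H$ be the space of vectors that are supported on $\C_1$ and sum to zero, and let $\Pi$ be the projection onto $\mathcal H$. Then $u\perp\mathcal H$. The vector $y=\Pi Gu$ has law $N(0,w\bw\Pi)$. It is independent of $G'=\Pi G\Pi/\sqrt{\bw}$, which is a GOE matrix on $\mathcal H$ up to a factor $1+o(1)$.

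Suppose $\sigma>0$. Let $\omega=\sigma/\sqrt{\sigma^2+h^2}$, and let $x\in\mathcal H$ be the positive multiple of $(\omega+\omega^{-1}-G')^{-1}y$ with $|x|^2=n_1$. This is the familiar optimizer of the spherical model in a random field \cite{FL14}. Under the semicircle law, the functions $\lambda\mapsto(\omega+\omega^{-1}-\lambda)^{-1}$ and $\lambda\mapsto(\omega+\omega^{-1}-\lambda)^{-2}$ have means $\omega$ and $\omega^2/(1-\omega^2)$. Consequently, in probability,
\[
\frac{x^TG'x}{n_1}\to2\omega,\qquad \frac{\ip{x,y}}{|x||y|}\to\sqrt{1-\omega^2}.
\]
By rotation invariance, $x$ is uniform on a sphere of $\mathcal H$. So the empirical law of $(x_i)_{i\in\C_1}$ tends to $N(0,1)$, together with its second moment. If $\sigma=0$, we put $x=0$.

Let $v$ equal $m+\sigma x_i$ on $\C_1$ and $-1$ on $\C_2$. Then $Pv=(1+m)u+\sigma x$. Since $u^TGu=o_P(n)$ and $|y|^2/n_1\to w\bw$, we have in probability
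\[
\frac{v^TPGPv}{\bw^{3/2}n}\to2\sigma\sqrt{\sigma^2+h^2}=2\sigma^2+h^2-\big(\sqrt{\sigma^2+h^2}-\sigma\big)^2 .
\]
The first column of $V$ is $v$ with its entries clipped to $[-1,1]$. Let $g\sim N(0,1)$ and $\chi^2=\E(|m+\sigma g|-1)_+^2$. Clipping changes the last limit by at most $C\chi$. The first column alone also gives
\[
(\vt-w)|d|^2\ge(\vt-w)(1+m)^2-C\chi-o_P(1).
\]

\noindent{\bf The other columns.}
They vanish on $\C_2$. On $\C_1$, apply Lemma~\ref{lem:rows} to the $\C_1\times\C_1$ block of $G/\sqrt{\bw}$, with the row norms that complete the $v_i$ to unit vectors. Put
\[
r=\sqrt{\big(1-(m+\sigma g)^2\big)_+},\qquad r_1=\E r,\qquad r_2=(\E r^2)^{1/2}.
\]
The bound on $U^T\one$ lets us replace $G$ by $PGP$. As $\ve$ is arbitrary, these columns contribute at least $2r_1r_2-o_P(1)$ to the first term of $F$. Moreover,
\[
2r_1r_2\ge2(1-m^2-\sigma^2)-2r_2(r_2-r_1).
\]
Adding the contributions and using $h^2=w(1+m)^2$, we obtain
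\begin{equation}\label{eq:value}
\max_VF(V)\ge f(m)-\Big[\big(\sqrt{\sigma^2+h^2}-\sigma\big)^2+2r_2(r_2-r_1)+C\chi\Big]-o_P(1).
\end{equation}

\noindent{\bf The choice of $\sigma$.}
For $\sigma=0$ the bracket in \eqref{eq:value} equals $h^2\le4w$. If $\vt\le1$, we may also take $\sigma^2=q_*\le w^{2/3}$. Let $\eta_0$ be the smallest value of the bracket among the available choices.

Now let $\vt\to0$, so that $w,m,q_*\to0$, and take $\sigma^2=q_*$. The first term of the bracket is at most $h^4/(4\sigma^2)=(1+o(1))w^2/(4q_*)$. The Gaussian tail gives $\chi=o(\sigma^4)$. Since $r_1,r_2\to1$, we have $2r_2(r_2-r_1)=(1+o(1))\Var r$.

Let $(g',r')$ be an independent copy of $(g,r)$. Outside an event of probability $o(\sigma^4)$, both $|g|$ and $|g'|$ are at most $\sigma^{-1/2}$. In that case
\[
|r-r'|=\frac{|(m+\sigma g)^2-(m+\sigma g')^2|}{2-o(1)} .
\]
Therefore
\[
\Var r\le\big(\tfrac14+o(1)\big)\Var\big[(m+\sigma g)^2\big]+o(\sigma^4)=(1+o(1))\big(m^2q_*+q_*^2/2\big).
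\]
So the bracket is at most $(1+o(1))\ell(q_*)$. \qed

\section{Proof of Proposition~\ref{prop:compare}}

We use the coupling of Lemma~\ref{lem:reduce} throughout.

(a) Let $\phi$ be the leading unit eigenvector of $PGP$. It is uniform on the sphere of $\one^\perp$, so $\ip{\sign\phi,\phi}^2/n\to2/\pi$. The extreme eigenvalues of $PGP$ tend to $\pm2$. Hence
\[
\frac1n(\sign\phi)^TPGP(\sign\phi)\ge\frac8\pi-2-o_P(1).
\]
Let $x_0=\ip{x,\one}/n$ for the maximizer $x$. The signal term $s\ip{u,\cdot}^2/n^2$ lies in $[0,4w^2s]$ on $\{-1,1\}^n$, and $|Px|^2=n(1-x_0^2)$. Optimality gives
\[
2(1-x_0^2)+4w^2s\ge8/\pi-2-o_P(1).
\]
For small $w^2s$ this yields $|x_0|\le0.854$ w.h.p. Each side of the cut then contains at least $0.073n$ individuals, so $\err(x)\ge0.073-w$.

The second claim follows from Theorem~\ref{thm:exp}(a) with $Z=xx^T$. Indeed, $\err(x)\le\delta(xx^T)$, and $\EE\ge c/w$ for large $n$.

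(b) On $\one^\perp$, the matrices $YY^T$ and $M$ have the same eigenvectors. Up to $o_P(1)$, $M/\sqrt{np}$ is there a GOE matrix plus a spike of size $\theta=w\bw s$ in the direction of $u$. For $\theta>1$, the top eigenvalue of such a matrix separates from the rest, and the squared overlap of its eigenvector with $u/|u|$ tends to $1-\theta^{-2}$ \cite{BN11}.

By rotation invariance, the component of the eigenvector in $\{\one,u\}^\perp$ has a uniform direction. After scaling by $\sqrt n$, the entries on each population therefore have a limiting Gaussian law with variance $\theta^{-2}$. The mean is $\sqrt{(1-\theta^{-2})w/\bw}$ on $\C_1$ and $-\sqrt{(1-\theta^{-2})\bw/w}$ on $\C_2$. This gives the claim.

(c) Let $R=\Delta^2uu^T$, $\Lambda=\norm{R}$ and $\nu=\norm{M-R}$. Then $\nu/\Lambda\to2/(w\bw s)<1/6$ in probability. By Weyl's inequality, the new cost matrix is $R-\frac\Lambda2P+N$, with $N=PNP$ and $\norm{N}\le3\nu/2$.

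For a feasible $Z$, put
\[
A=w\bw|d|^2\le A_*:=4w\bw,\qquad B=\bw(1-\alpha^2)+w\beta^2 .
\]
Then $\ip{R,Z}=n\Lambda A$ and $\ip{P,Z}=n(A+B)$. At $\bx\bx^T$ we have $A=A_*$ and $B=0$. Optimality of $\tilde Z$ gives
\[
\frac\Lambda2(A_*-A+B)\le\frac{3\nu}{2}(2A_*+B),\qquad\text{and so}\qquad A_*-A+B\le12A_*\nu/\Lambda .
\]
By \eqref{eq:delta} and $-2\ip{a,b}\ge|d|^2-2$, we have $\delta(\tilde Z)\le A_*-A+B$. Hence $\delta(\tilde Z)\le96/s+o_P(1)$. \qed

\end{document}
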